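# The price of uniformity in bandwidth for kernel density estimators with many discrete variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the product kernel estimator of the density of a fixed number of continuous variables and $q$ unordered discrete variables with $r$ levels each. The number $q$ may grow arbitrarily fast with the sample size $n$, and the density is bounded above and below relative to the uniform distribution. We give an explicit necessary and sufficient condition for the stochastic error to vanish uniformly in location and bandwidth, when the ranking of the variables by amount of smoothing is known up to a factor $R$. Here $R=1$ is a known ranking and $R=q$ an unknown one. Necessity requires $\log R$ to be negligible against the number of observations in a continuous window. Unlike in fixed dimension, uniformity in bandwidth has a price. In the worst case it multiplies the number of observations needed in a window by a factor of exact order $1+\log^+\min(R,q/\log n)$.

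**MSC 2020 subject classifications:** Primary 62G07, 60F15; secondary 62H17.

**Keywords and phrases:** Aitchison–Aitken kernel, uniform in bandwidth, mixed data, sparse tables, high dimension.

## 1. Introduction

The kernel of Aitchison and Aitken [1] is meant for tables with too many cells for the observed frequencies to be useful. Li and Racine [8] and Hall, Racine and Li [5] combined it with ordinary kernels to treat mixed data. Mason and Swanepoel [9] proved that the resulting density estimator is consistent uniformly in bandwidth. As in Einmahl and Mason [3], a common continuous bandwidth can range over a whole interval under the same condition that a single bandwidth sequence needs. However, the table in [9] is fixed, so it is eventually not sparse.

We ask whether uniformity in bandwidth is still free when the number $q$ of discrete variables is large, and if not, what it costs. If $q=O(\log n)$, a union bound over the cells is affordable. Our concern is mainly the range beyond this, including $q$ much larger than $n$. There a bandwidth selector must smooth out most variables, and it gains a great deal of freedom in deciding which.

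We answer the question for variables with a common number of levels and for densities bounded above and below relative to the uniform distribution. Let $v$ be the product of the continuous bandwidths. Theorem 2 shows that the stochastic error vanishes uniformly if and only if $\Psi_R/(nv)\to0$, where $\Psi_R$ is the explicit functional (2.2). The "only if" part assumes $\log R=o(nv)$. Three consequences follow.

- Uniformity over the *values* of the smoothing parameters is free. Uniformity over their *assignment* to the variables costs, in the worst case, a factor of order $1+\log^+\min(R,q/\log n)$.
- For a common parameter $\lambda$ bounded away from zero and any $q\ge\log n$, the condition is $nv\gg\log n+\{r(1-\lambda)\}^q$. The height of the kernel is multiplied neither by $\log n$ nor by the logarithm of the number of cells.
- For $q=n$, there are smoothing parameters for which each assignment requires $nv\gg\log n$, while all assignments together require exactly $nv\gg\log n\log\log n$.

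Grund and Hall [4] studied squared error for sparse binary data. Jiang et al. [6] obtained concentration bounds for Hamming kernel smoothers in growing dimension. They allow more general designs, but use one scalar bandwidth and a union bound over a Hamming ball. Portier [12] gives nonasymptotic uniform in bandwidth bounds in terms of shatter coefficients. The closest two-sided results that we know come from information theory. For uniform binary data and a common fixed $\lambda$, Yu and Tan [14] and Pathegama and Barg [10] identify $\{2(1-\lambda)\}^q$ as the size at which a smoothed code becomes uniform in Rényi divergence of order infinity, up to a factor $e^{o(q)}$. That factor hides all the effects studied here.

Two of our tools adapt familiar ideas. The random rounding below is a form of Maurey's empirical method (see Pisier [11]), and separating large from small coefficients is standard for Bernoulli sums. When every variable is either unsmoothed or discarded, our upper bound is the usual union bound over subcubes, as in Kleitman and Spencer [7].

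Section 2 fixes the setting. Section 3 proves a nonasymptotic upper bound and Section 4 its converse. Section 5 contains the applications, and Section 6 lists the standard inequalities used.

## 2. Notation, two mixture constructions and assumptions

### 2.1. The estimator

Fix $p\ge1$ and $r\ge2$, and put $b=r-1$. Let $n\ge3$, $q=q_n$ and $\mathcal D=\{0,\dots,r-1\}^q$. Let $\mu$ be the product of Lebesgue measure on $\mathbb R^p$ and the uniform *probability* on $\mathcal D$. The observations $X_i=(X_i^c,X_i^d)$, $i\le n$, are i.i.d. with law $P$ and $\mu$-density $f$, which may depend on $n$. Thus $f$ is $r^q$ times the density of [9]. We write $P_n$ for the empirical measure.

We replace a smoothing parameter $\lambda\in[0,b/r]$ by $1-r\lambda/b\in[0,1]$. The value $1$ means no smoothing and the value $0$ discards the variable. A *profile* is a vector $\rho$ with $1\ge\rho_1\ge\dots\ge\rho_q\ge0$. An *assignment* is a permutation $\pi$ of $\{1,\dots,q\}$, which gives $\rho_k$ to variable $\pi(k)$. For an integer $R=R_n\in[1,q]$ let
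$$\Pi_R=\{\pi:\ \pi(k)\le Rk\text{ for all }k\}.$$
So $\Pi_1$ contains only the identity and $\Pi_q$ contains every permutation.

The Aitchison–Aitken kernel centered at $x^d$, multiplied by $r^q$, is
$$L(z)=\prod_{k=1}^q\bigl(1+\rho_k\zeta_k(z)\bigr),\qquad \zeta_k(z)=r\,1\{z^d_{\pi(k)}=x^d_{\pi(k)}\}-1.\tag{2.1}$$
Under the uniform law the $\zeta_k$ are independent and centered, with values in $\{-1,b\}$. For $h\in(0,1/4]^p$ and $v=h_1\cdots h_p$ set
$$\hat f_n(x;h,\rho,\pi)=\frac1{nv}\sum_{i=1}^nL(X_i)\prod_{j=1}^pK\Bigl(\frac{x_j^c-X_{ij}^c}{h_j}\Bigr),$$
$$\Delta_n(h,\rho)=\max_{\pi\in\Pi_R}\ \sup_{x\in[0,1]^p\times\mathcal D}|\hat f_n-\mathbb E\hat f_n|.$$

### 2.2. The criterion

Let
$$V_t=\prod_{k\le t}(1+b\rho_k),\qquad S_t=\sum_{k\le t}(1-\rho_k),$$
$$g(t)=1+\log^+\min(R,q/t),\qquad H(t)=t\,g(t),\qquad G_t=\log n+H(t),$$
with $H(0)=0$. Define
$$\Psi=\Psi_R(\rho)=\max_{0\le t\le q}\frac{V_tG_t}{1+S_t}+\sum_{t=1}^q(V_t-V_{t-1})g(t).\tag{2.2}$$
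The first term measures the effect of one overfull cell on the first $t$ variables. The second measures the effect of choosing variables on which nested groups of observations happen to agree.

The function $g$ is nonincreasing and $H$ is nondecreasing. Also $H(t)\ge t$, and $H(at)\le aH(t)$ for $a\ge1$. For $1\le t\le q$, the set $\{1,\dots,\min(Rt,q)\}$ has at most $e^{H(t)}$ subsets of size at most $t$. Taking $t=0,1,q$ in the maximum shows that $\Psi\ge\max(\log n,g(1)/2,V_q)$. Summation by parts gives, for $1\le t\le q$,
$$g(1)+\sum_{k=1}^q(V_k-V_{k-1})g(k)=\sum_{k=1}^{q-1}V_k\bigl(g(k)-g(k+1)\bigr)+V_qg(q)\ge V_tg(t).\tag{2.3}$$
We put $\rho_k=0$ for $k>q$. Extending the maximum in (2.2) to all $t\ge0$ then leaves it unchanged.

### 2.3. Two mixture constructions

**(M1)** Suppose $\rho_k\le\bar\rho_k$ for all $k$. Independently for each $k$, keep $x^d_{\pi(k)}$ with probability $\rho_k/\bar\rho_k$ (where $0/0=1$), and otherwise resample it uniformly. The kernel for $\bar\rho$ at this random center has expectation equal to the kernel for $\rho$ at $x^d$. In particular, $\Delta_n(h,\rho)\le\Delta_n(h,\bar\rho)$.

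**(M2)** If the $\xi_k$ are independent with means $\rho_k$, then $\mathbb E_\xi\prod_k(1+\xi_k\zeta_k)=\prod_k(1+\rho_k\zeta_k)$.

### 2.4. Assumptions

**(K)** $K$ is right continuous, has bounded variation, vanishes outside $[-1,1]$ and integrates to $1$.

**(f.i)** $f\le M$, where $M$ does not depend on $n$.

**(f.ii)** $f\ge1/M$ on $[0,1]^p\times\mathcal D$.

Bounds of this kind are customary for sparse tables; see Simonoff [13]. They allow dependence among the variables. They exclude a growing number of independent variables with a fixed nonuniform law.

The letters $c,C$ denote positive constants depending only on $p,r,K,M$, unless a subscript indicates otherwise. We write $\asymp$ for equality up to such constants.

## 3. Technical results

For a vector $\xi$ with entries in $[0,1]$, finitely many of them nonzero, put
$$W(\xi)=\max_T\frac{\prod_{k\in T}(1+b\xi_k)}{1+\sum_{k\in T}(1-\xi_k)},$$
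where $T$ ranges over finite sets of indices. The first lemma shows that $W$, which can be much smaller than the height of the kernel, is the scale in Bernstein's inequality.

**Lemma 1.** *Under the uniform law, $\mathbb E\prod_k(1+\xi_k\zeta_k)^{m+1}\le(CmW(\xi))^m$ for every integer $m\ge1$.*

*Proof.* Fix $k$ and write $u=m\log(1+b\xi_k)\ge m\xi_k/2$, $d=1-\xi_k$ and $\psi=\log\mathbb E(1+\xi_k\zeta_k)^{m+1}$. Hoeffding's lemma gives
$$\psi\le(m+1)^2r^2\xi_k^2/8\le2r^2u^2.$$
Also $e^\psi=(1-\lambda)e^u+\lambda d^m$ with $\lambda=bd/r\ge d/2$, so that
$$\psi\le u-d(1-e^{-u})/2.$$
Let $u_0=1/(4r^2)$ and $c_0=1-e^{-u_0}\le u_0$. We claim that
$$\psi\le\int_0^1(u-c_0\theta d)_+\,d\theta.\tag{3.1}$$
If $u<u_0$, the integral is at least $u^2/(2u_0)$ and the first bound applies. If $u\ge u_0$, the integral is at least $u-c_0d/2$ and the second applies.

For $0<a\le1$ and $S\ge0$ we have $1+S\le e^{aS}/a$. Therefore
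$$\sum_k\bigl(\log(1+b\xi_k)-a(1-\xi_k)\bigr)_+\le\log(W(\xi)/a).$$
Sum (3.1) over $k$ and take $a=c_0\theta/m$. The total is at most $m\log(emW(\xi)/c_0)$. □

We next divide a profile into blocks. Let $s=\#\{k:\rho_k>1/2\}$ and $t_\ell=s+2^\ell-1$. Set $I_0=\{1,\dots,s\}$, and $I_\ell=\{t_{\ell-1}+1,\dots,t_\ell\}$ for $\ell\ge1$. Write
$$t'=t-s,\qquad\sigma=1+S_s,\qquad U_\ell=V_{t_\ell},\qquad a_\ell=\frac{U_\ell}{\sigma+2^\ell}.$$
Since $|I_\ell|=2^{\ell-1}$ and $\rho$ is nonincreasing,
$$\rho_k\le2^{2-\ell}\log(U_\ell/U_{\ell-1})\qquad(k>t_\ell,\ \ell\ge1).\tag{3.2}$$

Adding an entry of size at least $1/2$ to $T$ never decreases the ratio defining $W$, so we may take $T\supset I_0$. If moreover $t_{\ell-1}<|T|\le t_\ell$, the numerator is at most $U_\ell$ and the denominator is at least $\sigma+2^{\ell-2}$. Together with $1+S_{t_\ell}\le\sigma+2^\ell$, this gives
$$\max_\ell a_\ell\le W(\rho)\le4\max_\ell a_\ell,\qquad a_\ell G_{t_\ell}\le\Psi.\tag{3.3}$$

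The *rounding* of $\rho$ is the vector $\xi$ with independent entries of means $\rho_k$ such that $\xi_k\in\{1/2,1\}$ on $I_0$, and $\xi_k\in\{\min_{I_\ell}\rho,\max_{I_\ell}\rho\}$ on $I_\ell$ for $\ell\ge1$.

**Lemma 2.** *The rounding satisfies $\mathbb EW(\xi)\le CW(\rho)$.*

*Proof.* Define $\tilde U_\ell$ and $\tilde\sigma$ from $\xi$, using the same blocks. Rounding preserves the order between blocks, so the argument for (3.3) yields
$$W(\xi)\le4\max_\ell\frac{\tilde U_\ell}{\tilde\sigma+2^\ell}\le4\,\frac{\tilde U_0}{U_0}\Bigl(1+\frac\sigma{\tilde\sigma}\Bigr)\max_\ell a_\ell M_\ell,\qquad M_\ell=\frac{\tilde U_\ell/\tilde U_0}{U_\ell/U_0}.$$
Here $(M_\ell)$ is a product martingale with mean one, independent of $(\tilde U_0,\tilde\sigma)$.

Tilt the law of $\xi$ by $\tilde U_0/U_0$. The entries remain independent, and for $k\in I_0$ the probability of $\xi_k=1/2$ becomes
$$2(1-\rho_k)\frac{1+b/2}{1+b\rho_k}\ge1-\rho_k.$$
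If $Y$ counts these entries, then $\tilde\sigma\ge(1+Y)/2$, and under the tilted law
$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb Eu^Y\,du\le\int_0^1e^{-(1-u)S_s}\,du\le\frac2\sigma.$$
Hence $(\tilde U_0/U_0)(1+\sigma/\tilde\sigma)$ has expectation at most $5$.

Let $i$ be the last $\ell\ge1$ with $U_\ell\ge4^\ell U_{\ell-1}$, or $0$ if there is none. For $\ell<i$ we have $a_\ell\le2^{-i}a_i$, so
$$\mathbb E\max_{\ell\le i}a_\ell M_\ell\le\sum_{\ell\le i}a_\ell\le2W(\rho).$$
For $\ell\ge i+2$, the entries in $I_\ell$ are at most $C\ell2^{-\ell}$ by (3.2). The sum of their variances over all these blocks is thus at most $C$. So the martingale $(M_\ell/M_{i+1})_{\ell>i}$ is bounded in $L_2$ by $C$. It is independent of $M_{i+1}$, and Doob's inequality gives $\mathbb E\max_{\ell>i}M_\ell\le C$. Since $a_\ell\le W(\rho)$, the lemma follows. □

A union bound will be used only for an initial segment of the profile. The next lemma decides where this segment ends. For $t>s$ put $\gamma_t=G_t/t'$, which is nonincreasing in $t$.

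**Lemma 3.** *For every integer $A\ge1$ there is $j>A$ such that $\tau=t_j$ satisfies:*

1. $W(\rho)G_\tau\le C_A\Psi$;
2. $\rho_t\le C\min\{2^{-j},(\log t')/t'\}$ *and* $V_t\le2t'V_\tau$ *for all* $t>\tau$;
3. $V_\tau\gamma_{\tau+1}+\sum_{t>\tau}(V_t-V_{t-1})\gamma_t\le C\Psi$.

*Proof.* Let $\ell_0$ maximize $U_\ell2^{-\ell}$ subject to $2^\ell\ge2^A\sigma$. Let $\ell_1$ be the least $\ell\ge\ell_0$ with $2^\ell\ge s$ and $H(2^\ell)\ge\log n$. Let $j$ be the largest index in $[\ell_0+1,\ell_1+1]$ with $U_j\le4U_{j-1}$. It exists because $\ell_0+1$ qualifies.

(1) If $\ell_1>\ell_0$, minimality gives $H(2^{\ell_1-1})\le G_s$. As $\tau\le3\cdot2^{\ell_1}$, we get $G_\tau\le7G_s$, and (3.3) applies. If $\ell_1=\ell_0$, then $G_\tau\le3G_{t_{\ell_0}}$. Moreover, for all $\ell$,
$$a_\ell\le2^{A+1}U_{\ell_0}2^{-\ell_0}\le2^{A+2}a_{\ell_0}.$$
For $2^\ell<2^A\sigma$, this follows by comparison with the least index allowed in the definition of $\ell_0$. Again (3.3) applies.

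(2) The bound $C2^{-j}$ is (3.2) at $\ell=j$. For $\ell>\ell_0$ we have $U_\ell/U_{\ell-1}\le U_\ell/U_{\ell_0}\le2^\ell$. This and (3.2) give the other two bounds.

(3) For $t>\tau$ we have $1+S_t\le\sigma+t'\le2t'$, hence $V_t\gamma_t\le2\Psi$. This bounds the first term. For $t>t_{\ell_1+1}$ we have $\gamma_t\le2H(t)/t'\le4g(t)$, so these indices contribute at most $4\Psi$. A block $I_\ell$ with $j<\ell\le\ell_1+1$ contributes at most $2^{1-\ell}U_\ell G_{t_\ell}$. By the choice of $j$ these bounds at least double from one block to the next, and the last is at most $4\Psi$. □

Write $L=L'L''$, where $L'$ contains the factors with $k\le\tau$. For $\tau<t\le q$ put
$$y_t=\frac1{bt'}\Bigl|\sum_{\tau<k\le t}\zeta_k\Bigr|\in[0,1],\qquad\phi_t=\bigl(y_t-(t')^{-1/4}\bigr)_+^2.$$
The function $\phi_t$ depends on a set of variables and on $x^d$, but not on the values $\rho_k$ given to those variables.

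**Lemma 4.** *Let $0<\varepsilon<1$, and take $A$ in Lemma 3 sufficiently large, depending only on $\varepsilon$ and $r$. There are numbers $c_t\ge0$, $\tau<t\le q$, such that everywhere*
$$|L''-1|\le\varepsilon+\frac C\varepsilon\sum_tc_t\phi_t,$$
*and*
$$\sum_tc_te^{-\sqrt{t'}/2}\le\varepsilon^2,\qquad V_\tau\sum_tc_t\gamma_t\le C\Psi.\tag{3.4}$$

*Proof.* We may assume $\tau<q$. Put
$$w_t=bt'(\rho_t-\rho_{t+1}),\qquad\Lambda_t=\sum_{\tau<k\le t}w_k,\qquad c_t=e^{\Lambda_t}-e^{\Lambda_{t-1}}.$$
By Lemma 3(2),
$$\Lambda_t\le b\tau'\rho_{\tau+1}+b\sum_{\tau<k\le t}\rho_k\le C+\log(V_t/V_\tau).$$
Thus $\sum_{\tau<k\le t}c_k\le CV_t/V_\tau\le Ct'$. Since $t'>2^A$, the first part of (3.4) holds for large $A$. The second follows from summation by parts, the monotonicity of $\gamma_t$ and Lemma 3(3).

For $u\ge-1/2$ we have $|\log(1+u)-u|\le u^2$. Summing by parts once more,
$$|\log L''|\le b^2\sum_{k>\tau}\rho_k^2+\sum_tw_ty_t\le\eta+z,$$
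where
$$\eta=b^2\sum_{k>\tau}\rho_k^2+\sum_tw_t(t')^{-1/4},\qquad z=\sum_tw_t\sqrt{\phi_t}.$$
Lemma 3(2) gives $\eta\le C2^{-j/4}+C\sum_{k\ge2^j}k^{-5/4}\log k$. This is at most $\varepsilon/4$ for large $A$.

Let $Q=\sum_tc_t\phi_t$. Define $\chi=\sqrt{\phi_t}$ on $(\Lambda_{t-1},\Lambda_t]$, and $\chi=0$ beyond $\Lambda_q$. Then $0\le\chi\le1$, $z=\int_0^\infty\chi$ and $Q=\int_0^\infty e^u\chi(u)^2du$. By the Cauchy–Schwarz inequality, $z\le a+e^{-a/2}\sqrt Q$ for every $a\ge0$. Taking $a=\log^+Q$ gives $e^z\le1+3\sqrt Q+3Q$. Hence
$$|L''-1|\le e^{\eta+z}-1\le\varepsilon+CQ/\varepsilon.\qquad\square$$

### 3.1. Main technical result

**Theorem 1.** *Assume (K) and (f.i), and let $0<\varepsilon<1$. For all $n\ge3$, $q$ and $R$, there is an event of probability at least $1-n^{-2}$ on which*
$$\Delta_n(h,\rho)\le\varepsilon+C_\varepsilon\frac{\Psi_R(\rho)}{nv}$$
*simultaneously for all $h\in(0,1/4]^p$ and all profiles $\rho$.*

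*Proof.* *Discretization.* For $\ell\ge1$, raise each $\rho_k$, $k\in I_\ell$, to the nearest multiple of $4^{-\ell}$ that is not smaller. The result is a profile with the same $s$, and the total change is at most $1/2$. By (2.3), $\Psi$ grows by at most a constant factor. By (M1) it suffices to treat profiles of this form.

A *head* is a function $L_\xi=\prod_{k\le\min(\tau,q)}(1+\xi_k\zeta_k)$, where $\xi$ is a possible rounding of such a profile. For given $s$ and $j$, a head is specified by the following choices:

- its set of variables, in at most $e^{H(\tau)}$ ways;
- their division into blocks, in at most $2^\tau\prod_{\ell\le j}2^{2^\ell}$ ways;
- the two values of each block, in at most $\prod_{\ell\le j}16^\ell$ ways;
- a value of $\xi_k$ and of $x^d_{\pi(k)}$ for each variable, in at most $(2r)^\tau$ ways.

So there are at most $e^{CH(\tau)}$ heads, and at most $e^{CH(t)}$ pairs $(L_\xi,\phi_t)$. A *grid box* is a closed box in $[-1,2]^p$ with corners in $n^{-1}\mathbb Z^p$. There are at most $n^C$ of these.

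*Two probability bounds.* Fix a grid box $B$, of volume $|B|$, and a head. Write $W_\xi=W(\xi_1,\dots,\xi_\tau)$, which is at most $W(\xi)$. Lemma 1, (f.i) and Bernstein's inequality show that, with probability at least $1-2e^{-u}$,
$$|(P_n-P)(1_BL_\xi)|\le\varepsilon|B|+C_\varepsilon W_\xi u/n.\tag{3.5}$$

Under the uniform law, Hoeffding's inequality gives $\mathbb P(t'\phi_t>a)\le2e^{-(\sqrt{t'}+a)/2}$ for $a\ge0$. Hence $\mathbb Ee^{t'\phi_t/4}-1\le2e^{-\sqrt{t'}/2}$. Under that law $\phi_t$ is independent of $L_\xi$, which has mean one. With $V_\xi=\|L_\xi\|_\infty$, convexity and (f.i) yield
$$P\Bigl(\exp\frac{t'1_BL_\xi\phi_t}{4V_\xi}-1\Bigr)\le P\Bigl(\frac{1_BL_\xi}{V_\xi}\bigl(e^{t'\phi_t/4}-1\bigr)\Bigr)\le\frac{2M|B|}{V_\xi}e^{-\sqrt{t'}/2}.$$
By the exponential Markov inequality, with probability at least $1-e^{-u}$,
$$(P_n+P)(1_BL_\xi\phi_t)\le C|B|e^{-\sqrt{t'}/2}+\frac{4V_\xi u}{nt'}.\tag{3.6}$$
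Take $u=CG_\tau$ in (3.5) and $u=CG_t$ in (3.6), with $C$ large. Since $H(t)\ge t$, both bounds then hold for all $B,s,j,t$ and all the functions counted above, with probability at least $1-n^{-2}$. We work on this event.

*Averaging.* Given $\rho,\pi,x^d$, choose $\tau$ as in Lemma 4. Average (3.5) over the rounding. By (M2), Lemma 2 and Lemma 3(1),
$$|(P_n-P)(1_BL')|\le\varepsilon|B|+C_\varepsilon\Psi/n.$$
In particular, $(P_n+P)(1_BL')\le C|B|+C_\varepsilon\Psi/n$. Next average (3.6), using $\mathbb EV_\xi=V_\tau$, and apply (3.4). This gives
$$(P_n+P)\Bigl(1_BL'\sum_tc_t\phi_t\Bigr)\le C\varepsilon^2|B|+C\Psi/n.$$
Since $|L-L'|=L'|L''-1|$, Lemma 4 now shows that
$$|(P_n-P)(1_BL)|\le C\varepsilon|B|+C_\varepsilon\Psi/n.\tag{3.7}$$

Any box in $[-1,2]^p$ lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $C/n$. As $L\ge0$ and $\Psi\ge1$, (3.7) extends to all such boxes.

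Finally, $K(u)=\int_{[-1,1]}1\{a\le u\le1\}\,dK(a)$. So the continuous product kernel is a signed mixture, of bounded total variation, of indicators of boxes of volume at most $2^pv$. Integrate (3.7), divide by $v$ and rescale $\varepsilon$. □

## 4. A necessary and sufficient condition for uniform in bandwidth consistency

Let $\mathcal H_n$ be any nonempty deterministic set of pairs $(h,\rho)$.

**Theorem 2.** *Consider the following statements:*

(a) $\sup_{\mathcal H_n}\Psi_R(\rho)/(nv)\to0$;

(b) $\sup_{\mathcal H_n}\Delta_n(h,\rho)\to0$ *with probability 1;*

(c) $\Delta_n(h_n,\rho_n)\to0$ *in probability for every deterministic sequence $(h_n,\rho_n)\in\mathcal H_n$.*

*Under (K) and (f.i), (a) implies (b) and (b) implies (c). If also (f.ii) holds and $\sup_{\mathcal H_n}(\log R)/(nv)\to0$, the three statements are equivalent.*

The condition on $R$ is void when $R=1$, and no other restriction is placed on $q$.

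The converse rests on a reduction to a thin Poisson sample. Fix a sequence $(h,\rho)=(h_n,\rho_n)$ and put $N=nv$. Place $\prod_j\lfloor1/(2h_j)\rfloor$ windows with sides $2h_j$ and disjoint interiors in $[0,1]^p$. Their number is at least $\max(3^{-p}v^{-1},v^{-1/3})$.

By (K), the kernel is bounded below by a positive constant on some open interval $J\subset(-1,1)$. The *core* of the window centered at $x^c$ is $\prod_j(x_j^c-h_jJ)$. The product kernel centered at $x^c$ is at least a constant $\kappa>0$ on this core, and it vanishes on all other cores.

For $\eta>0$, let $\nu$ be the measure that is uniform on (core) $\times\,\mathcal D$, with mass $\eta v$, for each core. Let $\Xi$ be a Poisson process with intensity $n\nu$, and set
$$Z=\max\sum_{z\in\Xi,\ z^c\in\text{core}}L(z),$$
where the maximum is over cores, $\pi\in\Pi_R$ and $x^d$. By (M1), replacing some $\rho_k$ by zero can only decrease $Z$.

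**Lemma 5.** *Assume (K), (f.ii) and that $\Delta_n(h,\rho)\to0$ in probability. With $C_1=20\|K\|_\infty^p/\kappa$, for every sufficiently small $\eta>0$,*
$$\limsup_n\mathbb P(Z\ge C_1\eta N)\le1/10.\tag{4.1}$$

*Proof.* Let $|\nu|$ be the total mass of $\nu$. For small $\eta$ we have $2\nu\le P$, and $|\nu|\ge3^{-p}\eta$. Generate the sample by marking each index with probability $2|\nu|$. Marked indices receive successive terms of an i.i.d. sequence $Y_1,Y_2,\dots$ with law $\nu/|\nu|$. The others are drawn from $P-2\nu$, normalized.

Let $n_0$ be an independent Poisson variable with mean $n|\nu|$, and let $\Xi=\{Y_1,\dots,Y_{n_0}\}$. With probability tending to one, $\Xi$ is part of the sample. Replacing $Y_1,\dots,Y_{n_0}$ by independent copies gives a second sample with the same law, and an error $\Delta_n'$.

Compare the two estimators at a core, assignment and center attaining $Z$. With probability tending to one,
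$$\kappa Z\le N(\Delta_n+\Delta_n')+\|K\|_\infty^pZ',$$
where $Z'$ is the corresponding sum over the replacement points. The choice made depends only on $\Xi$, so $\mathbb EZ'=\eta N$. Markov's inequality gives (4.1). □

*Proof of Theorem 2.* Theorem 1 and the Borel–Cantelli lemma show that (a) implies (b), and (b) clearly implies (c). For the converse it suffices to show, for any sequence in $\mathcal H_n$, that (4.1) forces $\Psi=o(N)$. The constants below do not depend on $\eta$.

*Step 1: the height of the kernel.* With probability tending to one $\Xi$ is nonempty, and then $Z\ge V_q$. As $\eta$ is arbitrary, $V_q=o(N)$. In particular $N\to\infty$.

*Step 2: the sum in (2.2).* Put
$$m_k=\Bigl\lfloor\log_r^+\bigl(\tfrac18\min(R,\sqrt{q/k})\bigr)\Bigr\rfloor,\qquad k_0=\#\{k:m_k\ge1\}.$$
Then $g(k)\le C(1+m_k)$. By Step 1 it suffices to prove $\sum_k(V_k-V_{k-1})m_k=o(N)$, and we may assume $k_0\ge1$.

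Since $m_1\le\log_rR=o(N)$, the first core contains at least $m_1$ points of $\Xi$ with probability tending to one. The discrete parts of $m_1$ of them form an $m_1\times q$ matrix of independent uniform entries. Extend it by infinitely many further such columns.

Starting from $\pi(0)=0$, for $k\le k_0$ let $\pi(k)$ be the first column after $\pi(k-1)$ whose top $m_k$ entries vanish. The gaps are independent geometric variables with means $r^{m_k}\le\frac18\min(R,\sqrt{q/k})$. Markov's inequality gives $\mathbb P(\pi(k_0)>q)\le1/4$. The gaps are dominated by i.i.d. geometric variables of mean $R/8$, so the maximal inequality for averages gives
$$\mathbb P\bigl(\pi(k)>Rk\text{ for some }k\le k_0\bigr)\le1/8.$$
Outside these two events, list the unused columns in increasing order. This gives $\pi(k)\le k$ for $k>k_0$, and so completes $\pi$ to a member of $\Pi_R$.

Take $x^d=0$ and replace $\rho_k$ by zero for $k>k_0$. Given $\pi$, the entries not inspected are still independent and uniform. The kernel values of the rows are therefore independent and lie in $[0,V_q]$. Row $i$ has mean $V_{k(i)}$, where $k(i)=\#\{k:m_k\ge i\}$. Their sum has mean
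$$\Theta=\sum_{i\le m_1}V_{k(i)}\ge\sum_k(V_k-V_{k-1})m_k$$
and variance at most $V_q\Theta$. If $\Theta\ge8V_q$, Chebyshev's inequality gives $\mathbb P(Z\ge\Theta/2)\ge5/16-o(1)$. By (4.1), eventually $\Theta\le\max(8V_q,2C_1\eta N)$. Thus the sum in (2.2) is $o(N)$. By (2.3) we also obtain
$$\max_{1\le t\le q}V_tg(t)=o(N).\tag{4.2}$$

*Step 3: the maximum in (2.2).* Suppose that along a subsequence $V_tG_t\ge\delta NS$, where $\delta>0$, $t=t_n$ and $S=1+S_t$. For large $n$,
$$G_t\le C\{\log(1/v)+H(t)\}.$$
This is clear if $H(t)\ge\log n$. Otherwise $2r^t\log n\ge\delta nv$, so $t\log r+\log(1/v)\ge\frac12\log n$. Passing to a further subsequence, we have $V_t\Gamma\ge c\delta NS$ in one of two cases:
$$\text{(I)}\ \ \Gamma=\log(1/v),\qquad\text{(II)}\ \ \Gamma=H(t).$$
In case (II), (4.2) implies $t/S\to\infty$.

By a *cell* we now mean the product of a core and a set $\{z^d:z^d_{\pi(k)}=x^d_{\pi(k)},\ k\le t\}$ with $\pi\in\Pi_R$. Let $m=\lceil2C_1\eta N/V_t\rceil$, which tends to infinity by Step 1. A cell containing at least $m/2$ points forces $Z\ge C_1\eta N$.

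The count of a cell is Poisson with mean $\theta=\eta Nr^{-t}$. From $V_t\le r^t\le V_te^{bS_t}$ we get $\theta\le m\le4C_1e^{bS}\theta$. So a cell contains exactly $m$ points with probability
$$p_m\ge e^{-m}(\theta/m)^m\ge e^{-CmS}.$$
Put $\mathcal N=\lceil4/p_m\rceil$. Then
$$\log\mathcal N\le CmS\le C\eta\Gamma/\delta.\tag{4.3}$$

For $\eta$ small enough, we claim that there are $\mathcal N$ cells with the following property.

(∗) If $m$ independent uniform points are placed in one of the cells, then with probability at least $1/2$ each of the other cells receives fewer than $m/2$ of them.

In case (I), (4.3) gives $\mathcal N\le v^{-1/3}$, and we take cells in distinct cores.

In case (II), use one core. Let $Q=\min(R,\lfloor q/t\rfloor)$, and for each $k\le t$ choose $\pi(k)$ in $\{(k-1)Q+1,\dots,kQ\}$ together with a level. Any such choice extends to $\Pi_R$ as in Step 2. These cells are words of length $t$ over an alphabet of size $a=rQ$, and $\log a\ge cg(t)$.

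By the binomial Chernoff bound, the proportion of words within Hamming distance $t/4$ of a given word is at most $a^{-ct}$. Greedy selection therefore gives at least $e^{cH(t)}$ words at mutual distance greater than $t/4$. By (4.3) we can keep $\mathcal N$ of them. Two such cells are either disjoint, or each constrains more than $t/4$ variables that are free in the other. So (∗) fails with probability at most $\mathcal N2^m2^{-tm/8}$. This tends to zero because $\log\mathcal N\le CmS$ and $t/S\to\infty$, which proves the claim.

Let $\mathcal E$ be the event that all $\mathcal N$ cells contain fewer than $m/2$ points. For each of these cells $F$, let $\mathcal E_F$ be the event that $F$ contains exactly $m$ points and each of the others contains fewer than $m$. The events $\mathcal E_F$ are disjoint. The restrictions of $\Xi$ to $F$ and to its complement are independent, so (∗) gives
$$\mathbb P(\mathcal E_F)\ge\tfrac12p_m\mathbb P(\mathcal E).$$
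Summing over $F$ gives $\mathbb P(\mathcal E)\le1/2$. Hence $\mathbb P(Z\ge C_1\eta N)\ge1/2$, contradicting (4.1). □

**Remark 1.** The proofs also cover purely discrete data. Take $p=0$, $v=1$ and a single core. Case (I) then does not occur.

## 5. Applications

Throughout this section we assume (K), (f.i) and (f.ii). In Subsections 5.1–5.3, consistency means that the stochastic error vanishes.

### 5.1. The price of uniformity in bandwidth

After relabeling the variables, a single deterministic assignment is the case $R=1$. The ratio $\Psi_R/\Psi_1$ therefore measures what is paid for uniformity.

**Corollary 1.** *For $n\ge r^2$,*
$$\sup_\rho\frac{\Psi_R(\rho)}{\Psi_1(\rho)}\asymp1+\log^+\min\Bigl(R,\frac q{\log n}\Bigr).$$
*If $\min(R,q/\log n)$ is bounded, consistency along a deterministic sequence $(h_n,\rho_n,\pi_n)$ implies consistency uniformly over $\Pi_R$. If it tends to infinity, there is a sequence $(h_n,\rho_n)$ for which the estimator is consistent along every deterministic sequence of assignments, but not uniformly over $\Pi_R$.*

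*Proof.* The right side is $g_*=g(\log n)$. Since $H(t)\le\max(t,\log n)g_*$, the maximum in (2.2) is at most $2g_*\Psi_1$. For the sum use (2.3). We have $g(k)-g(k+1)\le1/k$ and $V_k\le(1+k)\Psi_1/\log n$. So the indices $k<\log n$ contribute at most $2\Psi_1$, and the remaining terms at most $V_qg_*\le g_*\Psi_1$.

For the lower bound we may assume $q\ge\log n$. Let $\rho$ consist of $s=\lfloor\frac12\log_rn\rfloor$ ones followed by zeros. Then $\Psi_1\asymp r^s\log n$, while $\Psi_R\ge r^sH(s)\ge cg_*r^s\log n$.

The assertion for bounded $g_*$ follows from Theorem 2 with $R=1$ and then Theorem 1. For the last assertion we may decrease $R$ so that $R\le n$. Use the profile just described, take equal $h_j$ with $nv=\sqrt{g_*}\,r^s\log n$, and apply Theorem 2. □

### 5.2. Application to the Li and Racine estimator

Suppose all discrete variables share one parameter $\lambda$, as in [8]. The assignment is then immaterial, so we take $R=1$. The function $V_t/(1+S_t)$ is log-convex in $t$, and $tV_t/(1+S_t)$ is increasing. Hence
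$$\Psi_1\asymp\log n+\{r(1-\lambda)\}^q\,\frac{q+\log n}{1+q\lambda}.\tag{5.1}$$
For any sequence $q_n$, the estimator is consistent uniformly over a set of pairs $(h,\lambda)$ if and only if (5.1) is $o(nv)$ uniformly over that set.

When $q\ge\log n$ and $\lambda$ is bounded away from zero, (5.1) has order $\log n+\{r(1-\lambda)\}^q$. Apart from the requirement $nv\gg\log n$, the estimator is then consistent as soon as a single observation has a negligible effect on it.

### 5.3. An iterated logarithm

The sum in (2.2) cannot be omitted. Take $q=R=n$ and $\rho_t=1/\{bt\log(en/t)\}$. Then $V_t\asymp\log n/\log(en/t)$ and $1+S_t\asymp1+t$ for $1\le t\le n$. Both $\Psi_1$ and the maximum in $\Psi_n$ have order $\log n$. On the other hand,
$$\sum_t(V_t-V_{t-1})g(t)=\sum_t\frac{V_{t-1}}t\asymp\log n\,\log\log n.$$
So a single assignment is consistent if and only if $nv/\log n\to\infty$. Consistency over all assignments implies this, and hence $\log R=o(nv)$. By Theorem 2 it holds if and only if $nv/(\log n\log\log n)\to\infty$.

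### 5.4. Data-driven bandwidths

Let $\omega_n$ be the modulus of continuity of $f$ in $x^c$ for the maximum norm, uniformly in $x^d$. Let $d_{n,k}$ be the largest change in $f$ caused by altering the $k$th discrete variable. The probability mass function $r^{-q}L$ alters variable $\pi(k)$ with probability $b(1-\rho_k)/r$. Therefore
$$|\mathbb E\hat f_n-f|\le\|K\|_1^p\Bigl\{\omega_n\bigl(\max_jh_j\bigr)+\sum_k(1-\rho_k)d_{n,\pi(k)}\Bigr\}.\tag{5.2}$$

Let $(\hat h,\hat\rho,\hat\pi)$ be chosen from the data in any way, with $\hat\pi\in\Pi_R$. Suppose that $\Psi_R(\hat\rho)/(n\hat v)$ and the right side of (5.2), evaluated at these choices, tend to zero with probability 1. Theorem 1 then gives, with probability 1,
$$\sup_{x\in[0,1]^p\times\mathcal D}\Bigl|\frac{\hat f_n(x;\hat h,\hat\rho,\hat\pi)}{f(x)}-1\Bigr|\to0.$$
The quantity $\Psi_R(\hat\rho)/(n\hat v)$ can be computed from the selected bandwidths alone. Variables on which $f$ does not depend contribute nothing to (5.2).

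## 6. Standard inequalities used

For the first three, see Chapter 2 of [2].

*Bernstein.* If $P|\varphi|^k\le\frac12k!\,\alpha\beta^{k-2}$ for all $k\ge2$, then $|(P_n-P)\varphi|\le\sqrt{2\alpha u/n}+\beta u/n$ with probability at least $1-2e^{-u}$.

*Hoeffding.* A centered variable $Y$ with values in an interval of length $r$ satisfies $\mathbb Ee^{aY}\le e^{a^2r^2/8}$. A sum of $t$ independent such variables exceeds $u$ in absolute value with probability at most $2e^{-2u^2/(tr^2)}$.

*Chernoff.* For $\beta<\alpha<1$,
$$\mathbb P(\mathrm{Bin}(t,\beta)\ge\alpha t)\le\exp\Bigl\{-t\Bigl(\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}\Bigr)\Bigr\}.$$

*Maximal inequalities.* A martingale satisfies Doob's inequality $\mathbb E\sup_\ell M_\ell^2\le4\sup_\ell\mathbb EM_\ell^2$. The averages of i.i.d. nonnegative variables $Y_i$ form a reversed martingale, so $\mathbb P(\sup_kk^{-1}\sum_{i\le k}Y_i>a)\le\mathbb EY_1/a$.
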